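# Undecidable asymptotic behavior of a CODA model coupled with pollution, at rational couplings other than 1/2 and 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous opinion and discrete action (CODA) model of Couthures et al., in which identical agents react to their neighbors' actions and to a binary pollution signal. Steady states, limit cycles and chaos have been reported for it. We show that this list is incomplete and that convergence is undecidable. Fix any decay rate, any threshold strictly between the two extreme pollution levels, and any rational coupling $\beta\in[0,1)$ other than $1/2$. We construct one finite connected undirected graph and assign to each Turing machine an open set of initial states. If the machine halts, all trajectories from this set converge to a limit cycle. Otherwise their time-averaged pollution has no limit, although their Lyapunov exponents are negative and their action histories have zero entropy. For rational $\beta<1/2$, preservation of an action and crossing of the pollution threshold are also undecidable.

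## I. Introduction

In CODA models, opinions are private real numbers and only binary actions are observed [2], [3]. Couthures, Mongaillard, Varma, Lasaulce and Morărescu [1] coupled such a model with the pollution caused by the actions, and asked how the long-run behavior depends on the coupling strength $\beta$. They describe persistent clusters at weak coupling and either limit cycles or chaos at strong coupling. The latter alternative rests on simulations of synchronized states. Later work treats bifurcations in a related synchronized model [4] and cluster conditions for more general actions [5]. None of this classifies the behavior on a general network.

Undirected networks are where one would most expect a classification. Symmetric threshold networks reach a cycle of length at most two [6], whereas convergence of directed majority dynamics is PSPACE-complete [7]. Chazelle's diffusive influence systems, in which agents may have their own rules for choosing neighbors, can simulate Turing machines, but his bidirectional systems converge [8]. Symmetric analog neural networks are universal when given designed weights and an external oscillator [9]. The model of [1] has no weights, no individual rules and no external input.

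We show that an effective classification is nevertheless impossible. For every rational $\beta\in[0,1)\setminus\{1/2\}$, every decay rate and every intermediate threshold, we obtain:

1. a fixed undirected graph on which convergence to a steady state or limit cycle is undecidable, with the same answer throughout an open set of initial states;
2. a fourth asymptotic behavior on open sets of initial states, which is neither convergent, periodic nor chaotic, and has no mean pollution level;
3. when $\beta<1/2$, undecidability of action preservation and of threshold crossing.

The graph is large and depends on the parameters. The construction uses the exact value of $\beta$.

The main idea is that one opinion can record a duration. It approaches an attracting point for $n$ time units, is moved next to a repelling point, and escapes after about $\alpha n$ units. At strong coupling, the pollution feedback forces all agents to oscillate. We show that they can still communicate by switching one step early or late, and that each then follows a controlled quadratic map.

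Several ideas are borrowed. The closest technique is that of Kilian and Siegelmann [10], who simulate counter machines with "alarm clocks" made of sigmoid neurons. Maass [11] also stores data in time differences. Directing signals through symmetric links by a three-phase clock goes back to Goto [12]. Geometrically growing sojourn times are the classical cause of divergent time averages [13].

Section II states the model and the main result. Section III analyzes the pollution and a single opinion. Section IV builds the network. Section V determines its asymptotic behavior, and Section VI concludes.

## II. Problem formulation and preliminaries

### Model description

Consider $N$ agents on an undirected graph without loops or isolated vertices. Agent $i$ has opinion $\theta_i(k)\in[-1,1]$ and action $q_i(k)=\operatorname{sgn}\theta_i(k)$. It emits $e_i(k)=e_{\max}$ if its action is $+1$, and $e_{\min}<e_{\max}$ otherwise. The pollution obeys $p(k+1)=\gamma p(k)+\sum_i e_i(k)$, and the agents observe $q_p(k)=\operatorname{sgn}(\bar p-p(k))$. In a tie, each sign keeps its previous value.

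Let $r_i(k)$ be the fraction of neighbors of $i$ with action $+1$. The opinion update of [1] is
$$
\theta_i(k+1)=g_{f_i(k)}(\theta_i(k)),\qquad f_i(k)=\beta q_p(k)+(1-\beta)(2r_i(k)-1), \tag{1}
$$
where
$$
g_f(\theta)=\theta+(1-\theta^2)(f-\theta)=f+\theta^2(\theta-f),\qquad g_f'(\theta)=\theta(3\theta-2f). \tag{2}
$$

Rescale the pollution affinely so that the extreme levels $Ne_{\min}/(1-\gamma)$ and $Ne_{\max}/(1-\gamma)$ become $0$ and $1$. Write $x$ and $\tau$ for the rescaled values of $p$ and $\bar p$. If $\varphi(k)$ is the fraction of all agents with action $+1$, then
$$
x(k+1)=\gamma x(k)+(1-\gamma)\varphi(k),\qquad q_p(k)=\operatorname{sgn}(\tau-x(k)). \tag{3}
$$

**Standing Assumption 1.** The parameters satisfy $\gamma,\tau\in(0,1)$, $\beta\in\mathbb Q\cap[0,1)$ and $\beta\ne1/2$.

Each smooth piece of the dynamics has a diagonal Jacobian. The Lyapunov exponents of a trajectory are therefore $\log\gamma$ and the numbers
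$$
\limsup_{k\to\infty}\frac1k\sum_{j<k}\log\left|g'_{f_i(j)}(\theta_i(j))\right|,\qquad i=1,\dots,N.
$$

### Main result

**Theorem 1.** *Under Standing Assumption 1, there are a finite connected undirected graph $\mathcal G$, a limit cycle $\mathcal C$, a constant $C$ and an algorithm with the following properties. Given a Turing machine $M$, the algorithm returns a nonempty open box $B_M$ of initial states $(\theta(0),x(0))$, with rational vertices.*

*(a) If $M$ halts on empty input, every trajectory from $B_M$ converges to $\mathcal C$.*

*(b) Otherwise, along every trajectory from $B_M$, the average $\frac1k\sum_{j<k}p(j)$ has no limit. In particular, the trajectory converges neither to a steady state nor to a limit cycle. All its Lyapunov exponents are negative, and the whole box produces at most $k^C$ action histories of length $k\ge2$.*

*(c) If $\beta<1/2$, one agent, independent of $M$, keeps its initial action forever if and only if $M$ does not halt.*

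We use two classical results.

**Koebe principle** [14, Ch. IV, §1]. Let $\Psi$ be a diffeomorphism with negative Schwarzian derivative from an interval onto $(-b,b)$, and let $0<\varepsilon<b$. On $\Psi^{-1}([-\varepsilon,\varepsilon])$, the ratio of any two values of $\Psi'$ is at most $((b+\varepsilon)/(b-\varepsilon))^2$.

This applies to compositions of the maps $g_f$. Indeed, $g_f'$ has only real zeros, so $g_f$ has negative Schwarzian derivative, and composition preserves this property.

**Minsky's theorem** [15, Ch. 14]. A two-counter machine is a finite program that can increment, decrement and test for zero two nonnegative integers. There are a fixed such machine and a computable map $M\mapsto(c_1,c_2)$ such that it halts from $(c_1,c_2)$ if and only if $M$ halts.

Throughout, constants in $O(\cdot)$ and $\asymp$ do not depend on $M$, on time or on the initial state.

## III. Analysis of the model

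### A. Behavior of the pollution dynamics

We first find a regime in which the pollution signal is periodic, whatever the agents communicate.

**Definition 1.** A *reduction* consists of an integer $T\ge1$, intervals $\mathcal R\subset[0,1]$ and $\mathcal Z\subset[-1,1]$, and open intervals $\Phi,X\subset(0,1)$, with the following property. On any graph, suppose that
$$
x(0)\in X,\qquad \varphi(0)\in\Phi,\qquad (r_i(0),\theta_i(0))\in\mathcal R\times\mathcal Z\quad\text{for all }i .
$$
Then $x(T)\in X$, the signals $q_p(0),\dots,q_p(T-1)$ form a fixed word, and at times $1,\dots,T-1$ all agents follow one fixed word of actions.

Put $z_i(t)=\theta_i(tT)$ and call $t$ a *step*. When we work with steps, actions and fractions are also taken at time $tT$. As long as the conditions of Definition 1 hold,
$$
z_i(t+1)=F_{r_i(t)}(z_i(t)), \tag{4}
$$
where $F_r$ is a composition of $T$ maps $g_f$. It is a polynomial in $(r,z)$ with rational coefficients.

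For $\beta<1/2$, we use
$$
T=1,\quad \mathcal R=[0,1],\quad \mathcal Z=[-1,1],\quad \Phi=X=(\tau,1),\quad F_r=g_{-1+2(1-\beta)r}. \tag{5}
$$
This is a reduction by (3), with $q_p=-1$. Strong coupling requires more work.

**Proposition 1.** *Let $\beta>1/2$. There is a sequence of reductions with a common $\Phi$, whose intervals $\mathcal R$ shrink to a point $\bar r\in\Phi$, with the following property. In coordinates $w$ (a positive multiple of $z$) and $c$ (a decreasing affine function of $r$), the set $\mathcal R\times\mathcal Z$ is $[-3,3]^2$, and $F$ converges in $C^1([-3,3]^2)$ to*
$$
Q_c(w)=w^2+c .
$$

*Proof.* Put $b=2\beta-1\in(0,1)$ and
$$
d_+=\min\{j\ge1:1-\gamma^j>\tau\},\qquad d_-=\min\{j\ge1:\gamma^j\le\tau\}.
$$
Choose $\varphi_1\in(0,1)$ with $1-\gamma^{d_+}-(1-\varphi_1)>\tau$.

*The opinion branch.* The map $g_{-b}$ is an increasing diffeomorphism from $(0,1]$ onto $(-b,1]$, and its inverse iterates converge uniformly to $1$. The map $g_1$ fixes $1$ with derivative $1$. Hence, for large $l$, the map $g_{-b}^l\circ g_1^{d_+-1}$ sends an interval $I$ diffeomorphically and increasingly onto $(-b,b)$, with all earlier iterates positive. Its zero $\bar y\in I$ is smaller than $1$ and tends to $1$ as $l\to\infty$.

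Put $A=d_++l$. Fix $l$ so large that
$$
\bar r:=\frac{\bar y-b}{1-b}>\varphi_1,\qquad \gamma^{d_--1}(1-\gamma^{A-1})>\tau. \tag{6}
$$

By symmetry, for large $m$ the map $g_b^m\circ g_{-1}^{d_--1}$ sends a subinterval of $(-1,0)$ increasingly onto $(-b,b)$, with all earlier iterates negative. This subinterval shrinks to $-1$. The map $g_{-1}$ is a decreasing diffeomorphism from $(-2/3,0)$ onto $(-1,-23/27)$, so the preimage of the subinterval shrinks to $0$ from the left. Pulling it back to $I$ gives intervals $I_m$, shrinking to $\bar y$, on which
$$
\Psi=g_b^m\circ g_{-1}^{d_-}\circ g_{-b}^l\circ g_1^{d_+-1}
$$
is a decreasing diffeomorphism onto $(-b,b)$. Set $T=A+d_-+m$.

*The pollution.* Choose $\varphi_2\in(\bar r,1)$ and $\xi\in(0,\tau)$ with $\gamma\xi<(1-\gamma)(1-\varphi_2)$. Let $\Phi=(\varphi_1,\varphi_2)$ and $X=(0,\xi)$. Suppose that $x(0)\in X$, $\varphi(0)\in\Phi$ and every $\theta_i(1)$ lies in $I_m$. We claim that the trajectory follows this schedule.

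| Time $k$ | Actions | $q_p$ | $f_i$ |
|---|---|---|---|
| $0$ | mixed | $+1$ | $b+(1-b)r_i$ |
| $1\le k<d_+$ | all $+1$ | $+1$ | $1$ |
| $d_+\le k<A$ | all $+1$ | $-1$ | $-b$ |
| $A\le k<A+d_-$ | all $-1$ | $-1$ | $-1$ |
| $A+d_-\le k<T$ | all $-1$ | $+1$ | $b$ |

We argue by induction on $k$. The actions are correct by the choice of $I_m$. For $1\le j\le A$,
$$
x(j)=1-\gamma^j+\gamma^{j-1}\big[\gamma x(0)-(1-\gamma)(1-\varphi(0))\big].
$$
The bracket lies in $(-(1-\varphi_1),0)$. Thus $x(j)<\tau$ for $j<d_+$, and $x(j)>\tau$ for $d_+\le j\le A$.

Next, $x(A+j)=\gamma^jx(A)$ with $1-\gamma^{A-1}\le x(A)<1$. By (6), this exceeds $\tau$ for $j<d_-$. It is below $\tau$ for $j\ge d_-$. The claim follows. Moreover, $x(T)\in X$ for large $m$, and $F_r=\Psi\circ g_{b+(1-b)r}$.

*The rescaling.* Let $y_m\in I_m$ be the zero of $\Psi$ and let $K_m=-\Psi'(y_m)$. The Koebe principle with $\varepsilon=b/2$ gives $K_m\ge b/(9|I_m|)\to\infty$. With $\varepsilon=K_m^{-1/2}$, it shows that
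$$
K_m\Psi(y_m+u/K_m^2)\longrightarrow-u
$$
in $C^1$ on bounded sets of $u$, the argument lying in $I_m$ for large $m$.

For $f=b+(1-b)r$, put $w=y_mK_mz$ and $c=y_mK_m^2(y_m-f)$. Define $\mathcal R\times\mathcal Z$ by $|c|,|w|\le3$. From (2),
$$
y_mK_m^2\big(y_m-g_f(z)\big)=c+\frac f{y_m}w^2-\frac{w^3}{y_m^2K_m},
$$
and the right side tends to $c+w^2$ in $C^1$. Hence $g_f(z)\in I_m$ for large $m$, so we have a reduction. Composing the last two limits completes the proof. ∎

### B. Characterization of some opinion orbits

Put $\sigma=1$ if $\beta<1/2$, and $\sigma=-1$ otherwise. Call $(r_0,r_1,r_2)$ *feasible* if its entries are interior to $\mathcal R$ and
$$
r_0+r_1+r_2-2\min_j r_j<1 .
$$
"Attracting" will mean that the multiplier has modulus less than $1$.

**Proposition 2.** *The reduction (5), and every sufficiently late reduction in Proposition 1, has the following properties. All inputs and opinions involved are interior to $\mathcal R$ and $\mathcal Z$.*

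- **(P1)** *$F_r'(0)=0$ for all $r$, and some $r^*$ satisfies $F_{r^*}(0)=0$ and $\sigma\,\partial_rF_{r^*}(0)>0$.*
- **(P2)** *There are rational $r_+,r_-$ such that $F_{r_\pm}$ has an attracting fixed point of sign $\pm$, and $r_-/(r_-+1-r_+)\in\Phi$.*
- **(P3)** *Some feasible periodic input $(r_a,r_b,r_b)$, with $r_a<r_b$, has an attracting cycle with signs $(+,-,-)$.*
- **(P4)** *For either prescribed sign, some feasible input $(r_0,r_1,r_2)$ has an orbit $0\to z_1\to z_2\to0$, with $z_1z_2\ne0$, such that the derivative of the last point with respect to $r_0$ has that sign.*

*Proof.* Let $\beta<1/2$. We specify inputs through $f\in[-1,1-2\beta]$.

Property (P1) holds at $f=0$, that is, at $r^*=1/(2(1-\beta))<1$. Each $f\in(-1,1)$ is a fixed point of $g_f$ with multiplier $f^2$. So (P2) holds with any rational $r_-\in(0,r^*)$ and a rational $r_+$ close enough to $1$.

For (P3), take $f=(-\varepsilon,\varepsilon^4,\varepsilon^4)$ with $\varepsilon$ small. A point of $[0,2\varepsilon^4]$ is mapped successively to
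$$
-\varepsilon+O(\varepsilon^9),\qquad -\varepsilon^3+O(\varepsilon^4),\qquad \varepsilon^4+O(\varepsilon^9).
$$
The composition is a contraction of this interval.

For (P4), take $z_1=\pm\varepsilon/2$ and $z_2=\varepsilon$. The required inputs are $f_0=z_1$, $f_1=\varepsilon+O(\varepsilon^3)$ and $f_2=O(\varepsilon^3)$. By (2), $g'_{f_1}(z_1)g'_{f_2}(z_2)$ has sign $\mp$. All these triples tend to $(r^*,r^*,r^*)$, so they are feasible for small $\varepsilon$.

Now let $\beta>1/2$. Property (P1) holds at $c=0$, by the formula for $F$. For the other properties, consider the limit map $Q$.

- At $c=3/16$ and $c=-5/16$, it has the attracting fixed points $1/4$ and $-1/4$.
- The input $c=(-0.6476,-1.51,-1.51)$ has the cycle $0.74\to-0.1\to-1.5\to0.74$, with multiplier $0.888$.
- The input $c=(\pm1,-2,-1)$ has the orbit $0\to\pm1\to-1\to0$. The derivative of the last point with respect to the first input is $\mp4$.

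Attracting orbits persist under small $C^1$ perturbations, which also lets us take $r_\pm$ rational. Since $\partial_cQ=1$, the last orbit is realized exactly by slightly adjusted inputs. Feasibility and the condition on $\Phi$ hold because all inputs tend to $\bar r\in\Phi$. ∎

### C. Storage of a duration in one opinion

The steps $3n,3n+1,3n+2$ form *beat* $n$. A *command* is a triple $(\rho_0,\rho_1,\rho_2)$ of inputs.

**Definition 2.** A *timer* is an agent that receives one command in each beat. It is *idle* at beat $n$, written $\iota(n)=1$, if its action at step $3n$ is $\sigma$. Otherwise it is *busy*, and $\iota(n)=0$. Its actual inputs during the beat are
$$
\big(\rho_0,\ \rho_1+\eta\,\iota(n),\ \rho_2\big), \tag{7}
$$
where $\eta>0$ is fixed. It *fires* at beat $n$ if it is busy at $n-1$ and idle at $n$.

The term $\eta\,\iota(n)$ will be the influence of the neighbor that reads the timer.

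**Lemma 1.** *For the reduction (5), and for every sufficiently late reduction in Proposition 1, there are commands $\mathsf W,\mathsf J,\mathsf R$ with rational entries in $[0,1)$, a computable number $\alpha\ge3$, and a compact interval $Z_0$ of opinions of sign $\sigma$, such that the following holds for each small $\eta$.*

1. *Under $\mathsf R$, the interval $Z_0$ is invariant, and each step has derivative of modulus at most $1/2$ there.*
2. *Suppose the timer starts in $Z_0$, receives $\mathsf W$ for $n\ge1$ beats, then $\mathsf J$ once, and then $\mathsf R$. It is busy from beat $1$ until it fires, at beat $n+\alpha n+O(1)$. From the next step on it lies in $Z_0$. Throughout this excursion, the derivative of its opinion with respect to its initial opinion is $O(1)$. For given $n$, there are $O(1)$ possible sequences of actions.*
3. *Given $n\ge1$, one can compute a rational open interval of initial opinions from which, under $\mathsf R$, the action is $-\sigma$ before step $3n$ and $\sigma$ at that step, and the opinion lies in $Z_0$ afterwards.*

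*All inputs and opinions involved lie in $\mathcal R$ and $\mathcal Z$.*

*Proof.* We use a standard estimate. Suppose that orbits of a $C^2$ map approach a fixed point of multiplier $\mu\in(0,1)$ from one side, in a region where the derivative is positive. If they start in a compact set not containing the fixed point, then after $j$ steps both the distance to it and the derivative are $\asymp\mu^j$. Indeed, each step multiplies both by $\mu(1+O(\text{distance}))$, and the distances are summable. Apply this to the inverse map near a fixed point of multiplier $\lambda>1$. An orbit starting at distance $u$ then leaves a fixed neighborhood after $\log(1/u)/\log\lambda+O(1)$ steps, with derivative $O(1/u)$.

*Weak coupling.* Fix a rational $a$ with $0<a<\min\{1/10,1-2\beta\}$. In terms of $f$, put
$$
\mathsf W=(-a,-a,-a),\qquad \mathsf J=\Big(\frac{a^3}{1-a^2},-1,a\Big),\qquad \mathsf R=(a,a,a),\qquad Z_0=[a/2,2a].
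$$
On $[0,2a]$ we have $|g_a-a|\le4a^3$ and $|g_a'|\le8a^2$. This gives 1).

The first step of $\mathsf W$ sends $Z_0$ into a compact subset of $(-a,-2a/3)$. On that interval $g_{-a}$ is increasing and its orbits decrease to $-a$. For small $\eta$, the second step also ends in a compact subset of the interval. The perturbation in (7) is then absent until the timer fires. After $n$ beats, therefore, $z+a\asymp a^{6n}$.

The first map of $\mathsf J$ is increasing on $[-1,0]$ and sends $-a$ exactly to $0$. It produces a positive opinion $\delta\asymp a^{6n}$. The second map produces $-1+\delta^2(1+\delta)$. At that point, the distance to $-1$ and the accumulated derivative both have size $\asymp a^{12n}$. The single positive value occurs at step $3n+1$, so the timer remains busy.

The map $g_a$ is increasing on $[-1,0]$, satisfies $g_a(z)>z$ on $(-1,0]$, and has multiplier $3+2a$ at $-1$. The opinion thus increases until it enters $[0,a]$, and one step later it lies in $Z_0$. The estimate above gives the firing time and the derivative bound, with
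$$
\alpha=\frac{4\log(1/a)}{\log(3+2a)}>3 .
$$

*Strong coupling.* Choose points $z_W,z_U\in\Psi(\mathbb Q\cap I_m)$ whose $w$-coordinates tend to $1/32$ and $1.01$ as $m\to\infty$. Define inputs by
$$
F_{r_W}(z_W)=z_W,\qquad F_{r_J}(z_W)=z_U,\qquad F_{r_R}(z_U)=z_U .
$$
They exist in $\mathcal R$ by Proposition 1. They are rational, because $F_r(z)=\Psi(y)$ is solved by
$$
b+(1-b)r=\frac{y-z^3}{1-z^2}.
$$
Put $\mathsf W=(r_W,r_W,r_W)$, $\mathsf J=(r_J,r_R,r_R)$ and $\mathsf R=(r_R,r_R,r_R)$. Let $Z_0$ be given by $-0.02\le w\le-0.005$.

The limit of $F_{r_R}$ is $w^2-0.0101$. It maps $[-0.02,0]$ into the interior of $Z_0$, with derivative at most $0.04$ in modulus. This gives 1).

The limit of $F_{r_W}$ is $w^2+31/1024$, which maps $Z_0$ into a compact subset of $(0,1/32)$. Each $F_r$ has positive derivative at positive points of $\mathcal Z$, since there $g_f'<0$ and $\Psi'<0$. Hence, for large $m$ and then small $\eta$, the opinion approaches $z_W$ from the left under $\mathsf W$. The multiplier $\mu$ of $z_W$ tends to $1/16$.

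The first step of $\mathsf J$ places the opinion to the left of $z_U$, at distance $\asymp\mu^{3n}$. The multiplier $\lambda$ of $z_U$ tends to $2.02$. By $C^1$ convergence, $F_{r_R}(z)<z$ on $[0,z_U)$. So the opinion decreases until $w\in[-0.02,0]$, and then enters $Z_0$. We obtain the firing time and the derivative bound with
$$
\alpha=\frac{\log(1/\mu)}{\log\lambda}\longrightarrow\frac{\log16}{\log2.02}>3 .
$$

In both cases $\alpha$ is a ratio of logarithms of rationals, so it is computable. The actions during an excursion are determined by $n$ and by the step of the final change of action, which has $O(1)$ possible values.

For 3), take the preimages of $0$ of orders $3n-1$ and $3n$ under the increasing branch of the map applied by $\mathsf R$. They are computable algebraic numbers, and any rational interval between them works. ∎

We now fix a reduction for which Proposition 2 and Lemma 1 hold. We also fix $\eta=1/D_0$, where $D_0$ is a large common denominator of the entries of the three commands.

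## IV. Analysis of the network behavior

The network consists of a core graph $H$, which computes, and auxiliary agents with periodic actions. Every edge acts in both directions, so we must account for the influence of each agent on its own inputs.

### A. Preservation of action

A positive or negative *anchor* is an agent with that action at every step. A *clock of phase $j$* has action $+1$ exactly at the steps $t\equiv j$. All congruences in this section are modulo $3$.

**Lemma 2.** *Let each vertex of a finite undirected graph $H$ request given numbers of anchors and clocks of each kind, with at least one request in each component. Then $H$ extends to a finite connected undirected graph in which the new neighbors of its vertices are exactly those requested.*

*There are open intervals of initial opinions for the new agents with the following property. If $x(0)\in X$, then as long as $(r_i,z_i)\in\mathcal R\times\mathcal Z$ on $H$, equation (4) holds and every new agent acts as an anchor or clock of its assigned kind. Each new opinion stays in fixed compact intervals, on which three consecutive steps contract by a uniform factor.*

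*Proof.* Surround the points of the orbits in (P2) and (P3) by small compact intervals not containing $0$, each mapped into the interior of the next, with contraction over a period. These properties persist when the inputs vary by less than some $\varepsilon>0$. Fix a large integer $D>4/\varepsilon$ such that $a_\pm=Dr_\pm$ are integers.

An *anchor block* is built from $(a_++1)(D-a_-+1)$ disjoint complete bipartite graphs, each with $a_-$ positive and $D-a_+$ negative vertices. Partition all positive vertices into cliques of size $a_++1$, and all negative vertices into cliques of size $D-a_-+1$. Every vertex then has degree $D$, and a vertex of sign $\pm$ has input $r_\pm$. The fraction of positive vertices is $r_-/(r_-+1-r_+)\in\Phi$.

A *clock block* is a complete tripartite graph with one part for each phase, each of size $\lfloor D(r_b-r_a)\rfloor$. Join each of its vertices to $\lfloor Dr_a\rfloor$ positive anchors, and to enough negative anchors to reach degree $D$. This is possible by feasibility. When exactly one part is positive, that part has input within $2/D$ of $r_a$, and the other two have input within $2/D$ of $r_b$. This is the cycle (P3).

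Take enough blocks to meet the requests of $H$ and of the clock blocks, using each vertex for at most one request. Add further anchor blocks until $\varphi\in\Phi$ whatever the actions outside the anchor blocks. Finally, choose one anchor in each component and join these anchors in a path.

Each new vertex has at most three edges beyond its nominal $D$, so its input is within $\varepsilon$ of the nominal value. The assertions follow by induction on $t$. ∎

To give a vertex of $H$ exactly $s_j$ positive auxiliary neighbors at steps $t\equiv j$, we request $\min s$ positive anchors and $s_j-\min s$ clocks of phase $j$. Negative anchors then complete its degree to a chosen value $D$. This is possible for large $D$ whenever $s_j=Dr_j+O(1)$ for a feasible triple.

### B. Propagation of action

A *signal of phase $j$* is an agent whose action is $-1$ at all steps $t\not\equiv j$.

**Lemma 3.** *Let $v\in H$, and let $\nu(t)$ be the number of its neighbors in $H$ with action $+1$. The requests of $v$ can be chosen to give it a large degree $D$ and either of the following behaviors.*

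1. *(Gate.) For any prescribed integers $h_0,h_1,h_2$,*
$$
q_v(t+1)=\sigma\operatorname{sgn}\big(\nu(t)-h_j-\tfrac12\big)\qquad\text{when }t\equiv j .
$$
2. *(Relay of phase $j$.) Suppose the neighbors of $v$ in $H$ are $K$ identical signals of phase $j$ and one signal of phase $j+1$, where $K$ is a suitable constant. For $t\equiv j$, the action $q_v(t+3)$ equals the action of the $K$ signals at step $t$, multiplied by a prescribed sign. The actions $q_v(t+1)$ and $q_v(t+2)$ are constants.*

*These rules hold from any opinion with $|z|\le D^{-2/3}$, taken at a step $t\equiv j$ for a relay. Three steps map this interval into its interior, with derivative at most $1/2$ in modulus.*

*Proof.* 1) Since $0<r^*<1$, there are arbitrarily large $D$ for which the fractional part $\{Dr^*\}$ lies in $[1/3,2/3]$. Take $s_j=\lfloor Dr^*\rfloor-h_j$. Then
$$
r-r^*=\frac{\nu-h_j-\{Dr^*\}}D .
$$
This has the sign of $\nu-h_j-1/2$, and its modulus lies between $1/(3D)$ and $O(1/D)$. By (P1),
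$$
F_r(z)=\partial_rF_{r^*}(0)\,(r-r^*)+O(D^{-4/3}),\qquad F_r'(z)=O(D^{-2/3}).
$$
The claims follow for large $D$.

2) Shift time so that $j=0$. Take the orbit in (P4) with the prescribed sign, and let $a_i$ be the derivative of its last point with respect to $r_i$. Fix an even $K$ with $K|a_0|/2>|a_0|+|a_1|+|a_2|$. Take
$$
s_0=\lfloor Dr_0\rfloor-K/2,\qquad s_1=\lfloor Dr_1\rfloor,\qquad s_2=\lfloor Dr_2\rfloor .
$$
If the $K$ signals have action $q$, the three inputs differ from $(r_0,r_1,r_2)$ by $(qK/2+\epsilon_0,\epsilon_1,\epsilon_2)/D$, with $|\epsilon_i|\le1$. Since $F_r'(0)=0$,
$$
z(t+3)=\frac{a_0qK/2+\sum_i a_i\epsilon_i}{D}+O(D^{-4/3}).
$$
For large $D$, this has the sign of $a_0q$. The intermediate opinions are close to $z_1$ and $z_2$, and the three-step derivative is $O(D^{-2/3})$. ∎

### C. Finite automata

Consider a finite automaton that controls finitely many timers, whose status vector is $\iota(n)$. Its state obeys
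$$
S(n+1)=\delta\big(S(n),\iota(n-6)\big), \tag{8}
$$
and $S(n)$ determines the commands received in beat $n+7$. Assume it has a waiting state $S_0$ that commands $\mathsf R$ to all timers, with $\delta(S_0,\iota_0)=S_0$ for some $\iota_0$. Put $S(n)=S_0$ and $\iota(n)=\iota_0$ for $n\le0$.

**Proposition 3.** *There are a finite connected undirected graph containing the timers, and open intervals of initial opinions for its other agents, with the following property. If $x(0)\in X$ and the timers start with status $\iota_0$, the network realizes (7) and (8) as long as the timers remain in $\mathcal Z$.*

*Any prescribed Boolean function of $S(n)$ can be displayed by a signal, with a fixed delay. Any number of further signals, called followers, can be made to copy it without adding other vertices to $H$.*

*Proof.* Identify action $+1$ with "true".

*Signals.* Join a gate to some inputs that carry data at steps $t\equiv j-1$. Choose two of its thresholds so that its action is forced to $-1$ outside phase $j$. Choose the third so that it computes the AND or the OR of its inputs, negated if $\sigma=-1$.

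This works provided its other neighbors in $H$ have fixed actions at steps $t\equiv j-1$. Signals of phase $j+1$ and relays of phase $j$ have this property. Hence any number of them may read the gate.

*Boolean functions.* Given input signals of phase $0$, connect in series $K$ identical gates of phase $1$, a relay of phase $1$, a gate of phase $2$ and a gate of phase $0$. By the choice of the relay's sign, this unit computes AND, OR or either negation in exactly six steps. By disjunctive normal form, three layers of units compute any Boolean function in exactly $18$ steps.

*The state.* Attach to each timer a chain of $18$ gates, beginning with a *reader* of phase $1$. The reader is positive at step $3n+1$ exactly when $\iota(n)=1$. At step $3n$, the gates numbered $3,6,\dots,18$ display $\iota(n-1),\dots,\iota(n-6)$, up to fixed negations.

By (8), $S(n+6)$ is a function of these bits and of $S(n)$. Build a circuit for this function and use its outputs as its own state inputs. These signals then display $S(n)$ at step $3n$.

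*The commands.* Join each timer to $D_0-1$ further gates, called *buffers*, and give it no auxiliary neighbors. Its degree is $D_0$. It has the inputs (7) if, at position $j\in\{0,1,2\}$ of each beat, exactly the first $D_0\rho_j$ buffers are positive.

For each buffer and each $j$, compute the required bit from $S(n)$, so that it appears at step $3n+18$. Pass it through $j$ single gates, then to two identical gates, and then to two further gates called *drivers*. Each driver is joined to both preceding gates and to the buffer.

A driver sees two copies of the bit and one buffer. With threshold $h=1$ at its active phase, it ignores the buffer. The buffer sees six drivers, of which only two can be positive at a given step, and one timer. With $h_0=h_1=h_2=1$, it ignores the timer. The bit therefore reaches the buffer at step $3n+21+j$, as required. The fixed negations along the way are absorbed into the Boolean function.

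Displays are further Boolean functions of the state, and followers are gates that read a display. This defines $H$. Choose the requests by Lemma 3, and then apply Lemma 2.

*Initialization.* When $S\equiv S_0$ and $\iota\equiv\iota_0$, the rules above define a consistent pattern of actions of period $3$. Give each gate an interval of small opinions with its sign at step $0$ in this pattern. For each relay, start from opinion $0$ at step $-2$, apply two steps of the pattern, and take a small neighborhood of the result. Induction on $t$, using Lemmas 2 and 3, completes the proof. ∎

## V. Analysis of the asymptotic behavior

### A. Counters stored in firing times

The timers have an uncontrolled bounded error, cannot be paused, and multiply durations by a possibly irrational number $\alpha$. We show that they still support exact counting.

Call the beat at which a timer fires an *event*. The automaton detects events by remembering the previous status vector. Suppose it starts commanding $\mathsf W$ to a resting timer on detecting an event $u$. On detecting a later event $v$, it commands $\mathsf J$ and then $\mathsf R$. The two delays are equal, so by Lemma 1 the timer fires at
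$$
u\star v=v+\alpha(v-u)+O(1). \tag{9}
$$

**Proposition 4.** *For every two-counter machine, there is an automaton of the form (8), with $21$ timers, that simulates it. The initial counters are encoded in computable rational open intervals of initial opinions for five of the timers. The simulation is correct for all opinions in these intervals, when the other timers start in $Z_0$.*

*Proof.* By Lemma 1(3), five start-up timers produce prescribed events
$$
E_0=1,\qquad E_1=1+U_0,\qquad E_0+\Delta_i(0)\quad(i=0,1,2).
$$
They are initially busy, and the other timers are initially idle.

*Reference events.* The automaton produces $E_{j+2}=E_j\star E_{j+1}$. The lengths $U_j=E_{j+1}-E_j$ satisfy $U_{j+1}=\alpha U_j+O(1)$. For large $U_0$,
$$
\tfrac12\alpha^jU_0\le U_j\le2\alpha^jU_0,\qquad E_j/E_{j+1}\to1/\alpha. \tag{10}
$$

*Markers.* The automaton also propagates three markers, which start at the last three start-up events. A marker *at level $j$* is an event $E_j+\Delta$ close to $E_j$. By (9), two moves are available:
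$$
\begin{aligned}
\text{long:}&\quad (E_j+\Delta)\star E_{j+1}=E_{j+2}-\alpha\Delta+O(1),\\
\text{short:}&\quad E_j\star(E_{j+1}+\Delta)=E_{j+2}+(1+\alpha)\Delta+O(1).
\end{aligned}
$$
A long move advances a marker by two levels, and a short move by one.

Stage $s$ takes each marker from level $8s$ to level $8s+8$. The *slow route* consists of four long moves. The *fast route* consists of two long moves followed by four short ones. Up to an additive $O(1)$, these routes multiply the offset by $\alpha^4$ and $\kappa\alpha^4$ respectively, where
$$
\kappa=\frac{(1+\alpha)^4}{\alpha^2}\ge16,\qquad \kappa\alpha^4\le\alpha^8. \tag{11}
$$
The second inequality uses $\alpha\ge3$.

Let $\Delta_i(s)$ be the offset of marker $i$ at level $8s$. Let $P_i(s)$ be the product of its first $s$ route multipliers. Since $P_i(s)\ge\alpha^{4s}$,
$$
\left|\frac{\Delta_i(s)}{P_i(s)}-\Delta_i(0)\right|\le\sum_{u\ge1}O(\alpha^{-4u})=O(1). \tag{12}
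$$

*Instructions.* To increment counter $i\in\{1,2\}$, send marker $i$ by the fast route and the other two by the slow route. To decrement it, do the opposite. To leave both counters unchanged, use the slow route for all three. The counter values then satisfy
$$
\kappa^{c_i(s)}=\kappa^{c_i(0)}P_i(s)/P_0(s).
$$

Take a large integer $\Delta_0(0)$. For $i=1,2$, compute an integer $\Delta_i(0)$ within a factor $1.1$ of $\Delta_0(0)\kappa^{c_i(0)}/4$. By (12), for every $s$ the three offsets are positive and
$$
\tfrac18\kappa^{c_i(s)}\le\frac{\Delta_i(s)}{\Delta_0(s)}\le\tfrac12\kappa^{c_i(s)} .
$$
Thus marker $i$ arrives strictly before marker $0$ if $c_i(s)=0$, and strictly after it otherwise.

On detecting $E_{8s+1}$, the automaton therefore knows which counters are zero. It executes one instruction and selects the routes. This is early enough, since the two routes first require different commands at $E_{8s+3}$. If the instruction is to halt, the automaton commands $\mathsf J$ to the timers that are receiving $\mathsf W$ and starts no new operation. It then enters a single final state that commands $\mathsf R$ forever.

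*Scheduling.* By (11) and (12), every offset in stage $s$ is $O(\alpha^{8s}\max_i\Delta_i(0))$, with a constant independent of $U_0$. Choose $U_0$ to be a sufficiently large fixed multiple of $\max_i\Delta_i(0)$. By (10), each marker at level $j$ is then closer to $E_j$ than a third of the length of either adjacent reference interval. By induction on the level, the events occur in the order assumed above.

Each operation has its first argument at some level $j$, its second at level $j+1$, and its result at level $j+2$. Each of the four chains (the reference chain and the three markers) starts at most one operation per level. So $16$ timers suffice, indexed by the chain and by $j$ modulo $4$. A timer with index $j$ rests in $Z_0$ during the middle third of $[E_{j+2},E_{j+3}]$, and remains there until its next use.

The automaton only needs to remember the current instruction, the level modulo $8$, the routes, the order of arrival, and the status and command of each timer. It is therefore finite. ∎

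### B. Proof of Theorem 1

Apply Proposition 4 to Minsky's fixed machine, and realize the automaton by Proposition 3. Include two displays. The first indicates the final state. The second indicates that the automaton is running and that the last detected reference event has even index.

Let $N_1$ be the number of vertices of $H$ at this point. Add $L=10N_1$ followers of the second display, and let $\mathcal G$ be the resulting network. It does not depend on $M$.

The box $B_M$ is the product of the five intervals from Proposition 4 and fixed rational intervals for the remaining coordinates. Only finitely many fixed rational constants enter its computation, so the algorithm exists even if $\gamma$ or $\tau$ is not computable. By Lemma 1, the timers stay in $\mathcal Z$. Hence the simulation is valid for all time.

*Halting case.* All timers eventually rest in $Z_0$, and the automaton stays in its final state. The actions at the steps then follow a fixed pattern of period $3$, independent of $M$. By Lemmas 1–3, each opinion is governed, over three steps, by a fixed contraction of a fixed interval. It converges to a uniquely determined periodic orbit, and so does $x$ by (3). The limit is not a steady state, because the clocks keep changing sign. This proves (a).

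*Averages in the non-halting case.* Let $A(n)$ be the number of beats before $n$ in which the followers are positive at their phase. By (10),
$$
\liminf_{j\text{ even}}\frac{A(E_{j+1})}{E_{j+1}}\ge1-\frac1\alpha\ge\frac23,\qquad
\limsup_{j\text{ odd}}\frac{A(E_{j+1})}{E_{j+1}}\le\frac1\alpha\le\frac13 .
$$
The auxiliary agents have periodic actions, and so do all agents at the times between steps. Hence, for a constant $C_0$,
$$
0\le N\sum_{k<3Tn}\varphi(k)-C_0n-LA(n)\le3N_1n .
$$
Since $L/3>3N_1$, the averages of $\varphi$ do not converge. Summing (3) gives $\sum_{j<k}x(j)=\sum_{j<k}\varphi(j)+O(1)$. So the averages of $x$, and those of $p$, do not converge either.

*Lyapunov exponents.* Every agent other than a timer contracts uniformly over three steps. Each start-up timer eventually rests forever.

Consider another timer and a large beat $n$. By (10), it has started $O(\log n)$ excursions. Each of them, complete or not, contributes a factor $O(1)$ to the derivative. The timer has also rested during the middle third of one of the last four complete reference intervals. By (10), this gives at least $\epsilon n$ resting steps, for a constant $\epsilon>0$. Its accumulated derivative is thus at most $n^{O(1)}2^{-\epsilon n}$ in modulus. Times within a beat change this by a bounded factor, so every exponent is negative.

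*Action histories.* The initial actions and the actions of the start-up timers are the same throughout $B_M$. All further actions are determined once we know which of its $O(1)$ possible action sequences each excursion follows. Only $O(\log k)$ excursions start before time $k$. There are therefore at most $k^C$ histories, which proves (b).

*Preservation of action.* If $\beta<1/2$, then $T=1$. The first display has action $-1$ at all times if the final state is never reached, and takes action $+1$ otherwise. This proves (c). ∎

### C. Consequences

**Corollary 1.** *Under Standing Assumption 1, no algorithm decides whether the trajectory on $\mathcal G$ from a given rational state converges to a steady state or limit cycle. Moreover, among rational initial states whose actions eventually coincide with those of $\mathcal C$, no computable function of the state bounds the time this takes.*

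*Proof.* Applied to the center of $B_M$, such an algorithm would decide whether $M$ halts. If $M$ halts, the actions cannot coincide with those of $\mathcal C$ before the automaton reaches its final state. A computable bound on that time would bound the running time of the counter machine, and would again decide halting. ∎

**Corollary 2.** *Under Standing Assumption 1 with $\beta<1/2$, there are a finite connected undirected graph and computable rational open boxes $B_M'$ with the following property. From every state in $B'_M$, the pollution starts below its threshold, and it exceeds the threshold at some time if and only if $M$ halts.*

*Proof.* The model is invariant under $(\theta,x,\tau)\mapsto(-\theta,1-x,1-\tau)$. It therefore suffices to arrange a crossing from above.

Repeat the construction with different followers. Display the statement that the final state has not been reached, and delay it to obtain a copy in each phase. Attach $L$ followers to each of the three copies. Until the machine halts, exactly $L$ followers are positive at each step. Shortly after it halts, none is.

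Let $N_1$ count the other vertices of $H$. The number $B$ of positive auxiliary agents is constant, because each clock block has exactly one positive part.

Adding an anchor block increases $B-\tau N$ by a fixed amount. At weak coupling, any rational $r_-\in(0,r^*)$ gives valid anchors. A block built with the same $r_+$ and a sufficiently small $r_-$ therefore decreases $B-\tau N$ by a fixed amount. Neither amount depends on $L$. Choose $L-N_1$ larger than both. In the proof of Lemma 2, replace the final addition of blocks by an addition of blocks of these two types, so that
$$
-L<B-\tau N<-N_1 .
$$

While the followers are on, $\varphi>\tau$, so $x>\tau$. The update $F_r$ in (5) remains valid as long as $q_p=-1$. Once the followers are off, $\varphi\le(B+N_1)/N<\tau$ for as long as that is the case. By (3), $x$ falls below $\tau$ in finite time. ∎

## VI. Conclusion

For every rational coupling in $[0,1)$ other than $1/2$, every decay rate and every intermediate threshold, the CODA model coupled with pollution performs arbitrary computations on a suitable fixed undirected graph. On both sides of $\beta=1/2$, convergence is undecidable, and there are open sets of non-chaotic trajectories with no mean pollution level. At weak coupling, the sufficient conditions of [1] for preserving an action cannot be completed to a decidable necessary and sufficient condition.

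The results concern specially constructed graphs and do not describe lattices, complete graphs or synchronized states. The timers rely on an exact rational relation, so we make no claim under perturbation of $\beta$. The cases $\beta=1/2$, $\beta=1$ and irrational $\beta$ are not settled here.
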